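# A gradient sampling method with near-optimal complexity for difference-of-convex and semialgebraic functions in low dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davis et al. [4] proved that a $(\delta,\epsilon)$-stationary point of a Lipschitz function on $\mathbb R^d$ can be found with $\widetilde O(\min\{\delta^{-1}\epsilon^{-3},\,d\delta^{-1}\epsilon^{-2}\})$ function and gradient evaluations. Their faster rate $\widetilde O(d\delta^{-1}\epsilon^{-1})$ requires weak convexity, which a single concave kink destroys. In this paper, we give one algorithm that retains their guarantee on every Lipschitz function and attains the faster rate on all semialgebraic Lipschitz functions and all differences of Lipschitz convex functions. It needs no knowledge of this structure, and its cost grows only with the *square root of the logarithm* of the amount of nonconvexity. We also prove a lower bound for arbitrary randomized algorithms, which shows that the joint dependence on $d$ and $\epsilon$ is optimal up to logarithmic factors.

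## 1 Introduction

Goldstein's subgradient method [7] is a conceptual scheme for minimizing an $L$-Lipschitz function $f$ on $\mathbb R^d$. Each step moves a distance $\delta$ against the shortest convex combination of subgradients taken within distance $\delta$. If the initial function gap is $\Delta$, then within $O(\Delta/(\delta\epsilon))$ steps this combination has norm at most $\epsilon$, and the iterate is called $(\delta,\epsilon)$-stationary. The difficulty lies in implementing a step.

Zhang et al. [16] did so with $\widetilde O(L^2/\epsilon^2)$ calls to a directional subgradient oracle. Davis et al. [4] and Tian et al. [15] obtained the same bound from ordinary gradients. The resulting rate $\widetilde O(\Delta L^2/(\delta\epsilon^3))$ has since been extended to stochastic [3] and parameter-free [14] settings. Kornowski [11] recently showed that it is optimal for zero-respecting algorithms when the dimension is as large as the number of queries. Deterministic algorithms fare much worse [9], and need exponentially many queries in the dimension [5, 12].

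In low dimensions, the cutting plane method of [4] implements a step with $O(d\log(L/\epsilon))$ line searches. Each search looks for a point on a segment where the slope of $f$ is not much below its average. Uniform sampling finds one in $O(L/\epsilon)$ queries, for a total of $\widetilde O(\Delta Ld/(\delta\epsilon^2))$. If $f$ is $\rho$-weakly convex, bisection needs only $O(\log(\rho\delta/\epsilon))$ queries.

Weak convexity, however, fails even for $-|x|$, and typically fails for ReLU networks and minima of smooth functions. Kong and Lewis [10] analyzed bisection for such functions in terms of a nonconvexity modulus $\Lambda$. They showed that it costs $O(\Lambda/\epsilon)$ queries and that no deterministic line search does better. To our knowledge, the two general bounds of [4] remain the best published ones, up to logarithms, even for piecewise affine objectives. This suggests the following question.

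*Is weak convexity needed for the rate $\widetilde O(d\Delta/(\delta\epsilon))$?*

Our first contribution is to show that it is not. For any Lipschitz $f$, let $M$ be the number of times its slope can drop by $\epsilon/8$ along a segment of length $\delta$. Without knowing $M$, our algorithm (Theorem 3.2) uses in expectation

$$O\left(\frac{\Delta d}{\delta\epsilon}\,\log^{3/2}\!\Big(\frac L\epsilon\Big)\sqrt{\log\Big(\frac L\epsilon+M\Big)}\right)$$

evaluations, and it also satisfies the two general bounds of [4]. For semialgebraic functions and differences of Lipschitz convex functions, $M$ grows at most linearly in $1/\epsilon$. The factor $L/\epsilon$ in the low-dimensional rate thus becomes a logarithm. The result is new for weakly convex functions as well, where the dependence on $\rho$ falls from $\log\rho$ to $\sqrt{\log\rho}$. When $M=\infty$, we claim no improvement.

Our second contribution is a lower bound (Theorem 4.1). For $\Delta\le L\delta$ and $d\gtrsim\log(L/\epsilon)$, the two results show that the randomized complexity of functions with polynomially bounded $M$ is

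$$\widetilde\Theta\left(\frac{\Delta}{\delta\epsilon}\min\Big\{d,\frac{L^2}{\epsilon^2}\Big\}\right).$$

The main idea is a line search that skips most levels of bisection. It usually jumps $k$ levels down to a uniformly random subinterval, accepting it if the average slope has barely decreased. Such jumps perform poorly only when the increase of the function is concentrated on a few steep subintervals. In that case, an occasional slope-weighted bisection finds one of them, and the Lipschitz bound limits how often this can happen. The search also stays random enough to avoid the kinks that trap deterministic bisection.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B_r(x)$ for the open ball, $\hat y=y/\|y\|$, and $[a]_+=\max\{a,0\}$. The function $f:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz, $0<\epsilon\le L$, and $R=L/\epsilon$. An oracle call at $x$ returns the exact value $f(x)$, together with $\nabla f(x)$ or a report that it does not exist. As in [4], only oracle calls are counted.

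## 2 Goldstein Descent and Slope Drops

This section collects the facts we use from [4] and introduces the quantity that governs our rate. Let $\partial f$ denote the Clarke subdifferential.

**Definition 1** ([7, 16]). Set $\partial_\delta f(x)=\operatorname{conv}\bigcup_{y\in\mathbb B_\delta(x)}\partial f(y)$. The point $x$ is *$(\delta,\epsilon)$-stationary* if $\operatorname{dist}(0,\partial_\delta f(x))\le\epsilon$.

By a *Goldstein step* at $x$ we mean finding either $g\in\partial_\delta f(x)$ with $\|g\|\le\epsilon$, or a vector $\zeta$ with $\|\zeta\|\le1$ and

$$f(x-\delta\zeta)\le f(x)-\delta\epsilon/4.\tag{2.1}$$

**Lemma 2.1** ([4, Lemma 2.3]). *Fix $x$. For almost every $\zeta\in\mathbb R^d$, the function $f$ is differentiable at $x-t\delta\zeta$ for almost every $t\in[0,1]$.*

**Theorem 2.2** ([4, Corollary 2.5]). *The procedure* MinNorm *of [4] performs a Goldstein step. For every $\gamma\in(0,1/2)$, it uses $O(R^2\log(1/\gamma))$ oracle calls with probability at least $1-\gamma$. In particular, its expected cost is $O(R^2)$.*

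**Definition 2** (Slope drops). Let $h$ be Lipschitz on an interval, and let $\eta>0$. Define $\operatorname{drop}_\eta(h)$ as the supremum of all $p\ge0$ for which there are interior points of differentiability $a_1<b_1<\dots<a_p<b_p$ with $h'(a_i)-h'(b_i)\ge\eta$ for all $i$. Define $M\in[0,\infty]$ as the supremum of $\operatorname{drop}_{\epsilon/8}(h)$ over all restrictions

$$h(t)=f(x+tv),\qquad t\in[0,\delta],\quad x\in\mathbb R^d,\quad\|v\|=1.\tag{2.2}$$

The nonconvexity modulus $\Lambda$ of [10] is the infimum of those $\lambda$ for which every restriction (2.2) becomes convex after adding some convex $\lambda$-Lipschitz function. If $f+q$ is convex for a convex $q$, then $\Lambda$ is at most the Lipschitz constant of $q$. If $f$ is $\rho$-weakly convex, then $\Lambda\le\rho\delta/2$.

**Proposition 2.3.**

1. *We have $M\le16\Lambda/\epsilon$.*
2. *If every restriction (2.2) splits into at most $P$ convex or concave pieces, then $M\le17PR$.*
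3. *If $f$ is semialgebraic, such a $P$ exists and is independent of $\delta$ and $\epsilon$. If $f$ is computed by a ReLU network with $\ell$ hidden layers of width $w$, one may take $P=(w+1)^\ell$.*

*Proof.* (1) Suppose $q$ and $h+q$ are convex and $q$ is $\lambda$-Lipschitz. Then $h'(a_i)-h'(b_i)\le q'_+(b_i)-q'_+(a_i)$, and the right-hand sides sum to at most $2\lambda$.

(2) Fewer than $P$ of the intervals $[a_i,b_i]$ contain a breakpoint. The others lie inside concave pieces. On each such piece the slope falls by at most $2L$ in total, which allows at most $16R$ drops.

(3) Consider any semialgebraic family of continuous univariate functions. By the monotonicity theorem, each member has only finitely many points near which it fails to be $C^2$ with a second derivative of constant sign ($+$, $0$ or $-$). By uniform finiteness, the number of these points is bounded over the family; see [6, Chapters 3 and 7]. Apply this to the restrictions of $f$ to lines. For a network, each hidden layer splits each affine piece into at most $w+1$ pieces. $\square$

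## 3 Faster Goldstein Descent in Low Dimensions

Following [4], we reduce a Goldstein step to the following one-dimensional task.

**Definition 3** (Inner product oracle). The input is a nonzero $\zeta\in\mathbb B_1(0)$ that violates (2.1) and satisfies the conclusion of Lemma 2.1. The output $\mathscr O(\zeta)$ is a vector $u\in\partial_\delta f(x)$ with $\langle u,\zeta\rangle<\epsilon/2$.

The new ingredient is the next lemma, which is proved in Section 3.2.

**Lemma 3.1.** *There is an implementation of $\mathscr O$ that does not use $M$ and makes $O(Q)$ oracle calls in expectation, where*

$$Q=\min\Big\{R,\ \sqrt{\log(2R)\,\log(2R+M)}\Big\}.$$

It yields our main result.

**Theorem 3.2.** *Let $f$ be any $L$-Lipschitz function with $f(x_0)-\inf f\le\Delta$. There is an algorithm that, given $x_0,L,\delta,\epsilon$, almost surely returns a point $x$ and a vector $g\in\partial_\delta f(x)$ with $\|g\|\le\epsilon$. Its expected number of oracle calls is*

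$$O\left(\Big(1+\frac{\Delta}{\delta\epsilon}\Big)\cdot\min\Big\{R^2,\ \ dR\log(2R),\ \ d\log^{3/2}(2R)\sqrt{\log(2R+M)}\Big\}\right).$$

*For $\gamma\in(0,1/2)$, the same bound multiplied by $\log(1/\gamma)$ can be achieved with probability at least $1-\gamma$.*

By Proposition 2.3, the cost of one cut compares with earlier work as follows, up to constants and for $R\ge2$.

| Function class | Previous cost [4, 10] | Lemma 3.1 |
|---|---|---|
| Nonconvexity modulus $\Lambda\ge L$ | $R$ | $\sqrt{\log R\,\log(\Lambda/\epsilon)}$ |
| Semialgebraic, $P$ pieces per segment | $R$ | $\sqrt{\log R\,\log(PR)}$ |
| ReLU network, depth $\ell$, width $w\ge2$ | $R$ | $\log R+\sqrt{\ell\log w\,\log R}$ |
| $\rho$-weakly convex, $\rho\delta\ge L$ | $\log(\rho\delta/\epsilon)$ | $\sqrt{\log R\,\log(\rho\delta/\epsilon)}$ |

### 3.1 Finding a Descent Direction

Algorithm 1 is a minor variant of the center of gravity method in [4, Section 3.1]. We include its short analysis for completeness.

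> **Algorithm 1** CuttingStep$(x)$
>
> Set $r=1/(8R)$ and let $\Omega_1$ be the closed unit ball. For $k=1,2,\dots$:
>
> 1. Let $v_k$ be the centroid of $\Omega_k$. Draw $\zeta_k$ uniformly from $\mathbb B_r(v_k)\cap\mathbb B_1(0)$.
> 2. If $\zeta_k$ satisfies (2.1), return it. Otherwise set $u_k=\mathscr O(\zeta_k)$.
> 3. Let $g_k$ be the shortest vector in $\operatorname{conv}\{u_1,\dots,u_k\}$. If $\|g_k\|\le\epsilon$, return it.
> 4. Set $\Omega_{k+1}=\Omega_k\cap\{w:\langle u_k,w\rangle\ge5\epsilon/8\}$.

**Lemma 3.3.** *Almost surely, Algorithm 1 performs a Goldstein step within $3d\ln(8R)$ iterations.*

*Proof.* By Lemma 2.1, every input to $\mathscr O$ is almost surely valid. Suppose iteration $k$ does not return. Then $\langle u_i,\hat g_k\rangle\ge\|g_k\|>\epsilon$ for all $i\le k$. Since $\|u_i\|\le L$, it follows that $\Omega_{k+1}\supseteq\mathbb B_r(\frac34\hat g_k)$.

On the other hand, $\langle u_i,v_i\rangle<\epsilon/2+Lr=5\epsilon/8$, so every cut removes the centroid. By Grünbaum's theorem [8], a halfspace missing the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Hence $r^d\le(1-1/e)^k$, which gives $k\le2.2\,d\ln(8R)$. Thus $k+1\le3d\ln(8R)$. $\square$

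*Proof of Theorem 3.2.* At the current point $x$, run Algorithm 1 and MinNorm with alternating oracle calls until one returns. If it returns a short subgradient, stop. Otherwise move to $x-\delta\zeta$.

There are at most $1+4\Delta/(\delta\epsilon)$ steps. By Theorem 2.2 and Lemmas 3.1 and 3.3, each has conditional expected cost $O(\min\{R^2,dQ\log(2R)\})$. This proves the first claim.

For the second, interleave $\lceil\log_2(1/\gamma)\rceil$ independent runs and stop when one finishes. By Markov's inequality, each finishes within twice its expected cost with probability at least $1/2$. $\square$

### 3.2 A line search faster than bisection: proof of Lemma 3.1

We first treat a normalized problem. Let $h:[0,1]\to\mathbb R$ be $G$-Lipschitz, with

$$h(1)-h(0)\ge2,\qquad\operatorname{drop}_1(h)\le M.\tag{3.1}$$

We seek $t$ with $h'(t)>0$. For $I=[a,b]$, write $\mu(I)=(h(b)-h(a))/(b-a)$. Put

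$$\Gamma=1+\ln G,\qquad\Phi(\mu)=\sqrt{1+\ln\mu},$$

so that $1\le\Phi\le\sqrt\Gamma$ on $[1,G]$. Algorithm 2 takes a target depth $n\ge\Gamma$.

> **Algorithm 2** Zoom$(n)$
>
> Set $I=[0,1]$. While $|I|>2^{-n}$:
>
> 1. Set $k=\lceil4\sqrt n/\Phi(\mu(I))\rceil$ and $\theta=\frac{k}{k+1}\mu(I)$.
> 2. Propose one of the $2^k$ equal subintervals of $I$, called $J$, as follows.
>    - With probability $\frac k{k+1}$, *jump*: choose $J$ uniformly.
>    - Otherwise, *walk*: start from $I$ and bisect $k$ times, each time keeping a half $H$ with probability proportional to $[\mu(H)-\theta]_+$.
> 3. If $\mu(J)>\theta$, accept the proposal and set $I=J$.
>
> Return $I$.

The slope of an interval is the average of the slopes of its halves. A walk that starts above $\theta$ can therefore always continue, and its proposal is accepted. We check first that the slopes never become too small.

**Lemma 3.4.** *Every iteration has $\theta>1$ and $k\ge4\sqrt{n/\Gamma}\ge4$.*

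*Proof.* Let $I_0,I_1,\dots$ be the successive distinct values of $I$, with slopes $\mu_i$ and parameters $k_i,\theta_i$. Assume inductively that $\mu_0,\dots,\mu_j>1$ and $|I_j|>2^{-n}$. The bound on $k_0,\dots,k_j$ follows from $\Phi\le\sqrt\Gamma$.

Let $i\le j$ be the last index with $\mu_i\ge2$. For $i<l\le j$ we have $\Phi(\mu_l)<4/3$, so $k_l\ge3\sqrt n$. Since $|I_j|>2^{-n}$, there are at most $\sqrt n/3+1$ such indices, and $\sum_{i<l\le j}1/k_l\le4/9$. The acceptance rule now gives

$$\theta_j\ge\mu_i\prod_{l=i}^j\frac{k_l}{k_l+1}\ge2\cdot\frac45\cdot e^{-4/9}>1.$$

Thus $\mu_{j+1}>1$, completing the induction. $\square$

Both the speed and the accuracy of Zoom come from a two-sided estimate on its proposals. Fix an iteration. Let $\pi$ be the law of the proposal, and let $\mathcal J$ be the set of subintervals that would be accepted. For $J\in\mathcal J$, define

$$X(J)=\frac{\mu(J)-\theta}{\mu(I)-\theta},\qquad\text{so that}\qquad\mu(J)=\theta\Big(1+\frac{X(J)}k\Big).\tag{3.2}$$

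**Lemma 3.5.** *Let $\omega$ be the law of the result of a walk. Then $\omega(\mathcal J)=1$, and every $J\in\mathcal J$ satisfies*

$$\frac{\omega(J)}{k+1}\cdot\frac{k+X(J)}{X(J)}\ \le\ \pi(J)\ \le\ 2^{-k}\,\frac{\mu(J)}{\mu(I)}.$$

*Proof.* When the walk bisects an interval $H$, the two weights sum to at least $2(\mu(H)-\theta)$. It therefore keeps a half $H'$ with probability at most $[\mu(H')-\theta]_+/(2(\mu(H)-\theta))$. Multiplying along the path to $J$ gives $\omega(J)\le2^{-k}X(J)$.

Now use $\pi(J)=(k2^{-k}+\omega(J))/(k+1)$. Substituting $2^{-k}\ge\omega(J)/X(J)$ proves the lower bound. Substituting $\omega(J)\le2^{-k}X(J)$ proves the upper bound, because $(k+X(J))/(k+1)=\mu(J)/\mu(I)$. $\square$

**Lemma 3.6.** Zoom$(n)$ *uses $O(\sqrt{n\Gamma})$ evaluations of $h$ in expectation.*

*Proof.* Define the *gain* of an iteration to be $\Phi(\mu(J))-\Phi(\theta)$ if its proposal is accepted, and zero otherwise.

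We first bound the expected gain from below. By (3.2) and the inequality $\ln(1+z)\ge z/(1+z)$,

$$\Phi(\mu(J))^2\ge\Phi(\theta)^2+\frac{X(J)}{k+X(J)}.$$

Also, $\sqrt{a^2+b}-a\ge b/(3a)$ whenever $0\le b\le1\le a$. Lemma 3.5 then shows that the conditional expected gain is at least

$$\sum_{J\in\mathcal J}\frac{\pi(J)}{3\Phi(\mu(I))}\cdot\frac{X(J)}{k+X(J)}\ \ge\ \frac1{3(k+1)\Phi(\mu(I))}\ \ge\ \frac1{18\sqrt n}.\tag{3.3}$$

The last step uses $(k+1)\Phi(\mu(I))\le4\sqrt n+2\sqrt\Gamma\le6\sqrt n$.

Next we bound the total gain from above, in the notation of Lemma 3.4. The number $p$ of acceptances is at most $\sqrt{n\Gamma}/4+1$. Moreover,

$$\Phi(\mu_i)-\Phi(\theta_i)=\frac{\ln(1+1/k_i)}{\Phi(\mu_i)+\Phi(\theta_i)}\le\frac1{4\sqrt n}.$$

On every run, the total gain is therefore

$$\sum_{i<p}\big(\Phi(\mu_{i+1})-\Phi(\theta_i)\big)\le\Phi(\mu_p)-\Phi(\mu_0)+\frac p{4\sqrt n}\le\frac{17}{16}\sqrt\Gamma.$$

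Taking expectations and applying (3.3), the expected number of iterations is at most $20\sqrt{n\Gamma}$. A jump costs two evaluations and a walk costs $k$. Each iteration thus has conditional expected cost at most $3$. $\square$

**Lemma 3.7.** *Let $t$ be uniform in the output of* Zoom$(n)$. *Then $h'(t)>0$ with probability at least $1-(M+1)G\,2^{-n/3}$.*

*Proof.* Since $\pi(\mathcal J)\ge1/(k+1)$, the interval accepted after $I$ equals $J$ with probability

$$\frac{\pi(J)}{\pi(\mathcal J)}\le(k+1)2^{-k}\frac{\mu(J)}{\mu(I)}\le2^{-k/3}\frac{\mu(J)}{\mu(I)},$$

where we used $k\ge4$. The integer $k$ is determined by $I$. Hence the reachable intervals form a fixed tree, whose leaves are the possible outputs and have disjoint interiors. Along a path to a leaf, the slope ratios telescope and the values of $k$ sum to at least $n$. Each leaf is therefore returned with probability at most $2^{-n/3}G/2$.

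Call a leaf *bad* if its interior contains a point with $h'\le0$. By Lemma 3.4, the interior of every leaf contains a point with $h'>1$. List the bad leaves from left to right and group them in consecutive pairs. Each pair supplies a slope drop larger than $1$, so there are at most $2M+1$ bad leaves. A union bound finishes the proof. $\square$

*Proof of Lemma 3.1.* Set

$$h(t)=\frac8{\delta\epsilon}\big(f(x-t\delta\zeta)-f(x)\big)+4t,\qquad G=12R.$$

Since $\zeta$ violates (2.1), we have $h(1)-h(0)\ge2$. A drop of $1$ in $h'$ is a drop of at least $\epsilon/8$ in the unit-speed slope of $f$. Thus (3.1) holds. For almost every $t$,

$$h'(t)=4-\frac8\epsilon\langle\nabla f(x-t\delta\zeta),\zeta\rangle.$$

One gradient evaluation therefore tests whether $h'(t)>0$. If so, that gradient is a valid output of $\mathscr O$.

We alternate the oracle calls of two searches and stop at the first success. The first search tests uniform points of $[0,1]$. Since $2\le\int_0^1h'\le G\Pr[h'(t)>0]$, its expected cost is $O(R)$.

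The second search, for $i=0,1,\dots$, runs Zoom$(4^i\Gamma)$ with fresh randomness and tests a uniform point of the output. Attempt $i$ has expected cost $O(2^i\Gamma)$ by Lemma 3.6. Suppose $M<\infty$, and let $i_0$ be the least index with $4^{i_0}\Gamma\ge3\log_2(4(M+1)G)$. By Lemma 3.7, each attempt from $i_0$ on fails with probability at most $1/4$. The expected cost is at most

$$\sum_{i\le i_0}O(2^i\Gamma)+\sum_{l\ge1}4^{-l}\,O(2^{i_0+l}\Gamma)=O\Big(\sqrt{\Gamma\log(4(M+1)G)}\Big).$$

The smaller of the two costs is $O(Q)$. $\square$

## 4 A Nearly Matching Lower Bound

We now show that the factors $d$ and $\Delta/(\delta\epsilon)$ in Theorem 3.2 must multiply.

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $C\delta\epsilon\le\Delta\le L\delta$ and $d\ge C\log R$. Suppose a randomized algorithm finds a $(\delta,\epsilon)$-stationary point with probability at least $1/2$ for every semialgebraic $L$-Lipschitz function on $\mathbb R^d$ with $f(0)-\inf f\le\Delta$ and $M\le CR^5$. Then its worst-case number of oracle calls is at least*

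$$c\cdot\frac{\Delta}{\delta\epsilon}\cdot\frac{\min\{d,R^2\}}{\log R}.$$

The hard function hides $N$ sign vectors that must be learned in order. Limiting what each answer reveals about hidden signs is a classical technique [1, 13]. Kornowski [11] uses an order statistic to slow progress within a stage, and unlocks stages one after another, with fresh coordinates for each. Here two blocks of coordinates are reused throughout, so the dimension need only be logarithmic in $N$.

### 4.1 The Hard Function

Fix $N\ge1$ and a positive multiple $m$ of $8$. For $s\in\{\pm1\}^m$ and $y\in\mathbb R^m$, sort the numbers $s_ly_l$ as $z_1\le\dots\le z_m$, and set

$$\phi_s(y)=\sqrt m\,z_{m/8},\qquad\psi_s(y)=\frac8{\sqrt m}\sum_{m/8<l\le m/4}z_l.$$

These functions are piecewise linear and positively homogeneous, with Lipschitz constants $\sqrt m$ and $\sqrt8$. If $z_{m/8}<0$, then at least $m/8$ coordinates of $y$ have magnitude at least $|z_{m/8}|$. Hence

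$$-3\|y\|\le\phi_s(y)\le\psi_s(y).\tag{4.1}$$

With $u=s/\sqrt m$, each $\chi\in\{\phi_s,\psi_s\}$ satisfies, almost everywhere,

$$\langle\nabla\chi(y),u\rangle=1,\qquad\langle\nabla\chi(y),y\rangle=\chi(y).\tag{4.2}$$

Put $T=60N-40$ and $K=3000N+120\sqrt m$, so that $50T<K$. Let $\alpha(\tau)$ equal $-9$ for $\tau\le3$ and $27$ for $\tau\ge4$. Let $\beta(\tau)$ equal $21$ for $\tau\le75$ and $-9$ for $\tau\ge105$. Interpolate both linearly. Define a *guide* and a *barrier* by

$$A_s(\tau,y)=\Big[\min\Big\{K\tau,\ K(15-\tau),\ \max\big\{\min\{3\|y\|-9,\,K(4-\tau)\},\ \alpha(\tau)-\phi_s(y)\big\}\Big\}\Big]_+,$$

$$B_s(\tau,y)=\Big[\min\Big\{K(\tau-6),\ K(113-\tau),\ \tfrac K3\big(\beta(\tau)-\psi_s(y)\big)\Big\}\Big]_+.$$

Both are $K$-Lipschitz. The guide vanishes unless $0<\tau<15$, and the barrier vanishes unless $6<\tau<113$.

Now fix sign vectors $s_1,\dots,s_N$. For $x=(t,y^0,y^1)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$, let $\bar t$ be the projection of $t$ onto $[0,T]$. Stage $j$ has local time $\tau_j=\bar t-60(j-1)$ and uses the block $y^{j\bmod2}$. Write $A_j,B_j,\phi_j,\psi_j$ for the functions above with these arguments and with $s=s_j$. Let $u_j$ be $s_j/\sqrt m$ placed in that block. Finally, set

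$$W=\sum_{j=1}^N(A_j+B_j),\qquad F(x)=\frac{\|y^0\|+\|y^1\|}2+10|t|+\min\{5K,\ W-50\bar t\}.\tag{4.3}$$

On any unit ball, at most one stage of each parity contributes to $W$, and at most one guide is not identically zero. It follows that $F$ is $4K$-Lipschitz. It is also semialgebraic, with $F(0)=0$ and $F\ge-3000N$.

We say that $x$ *hits* stage $j$ if $\psi_j(x)>0$.

**Lemma 4.2.** *If $x$ does not hit stage $N$, then $\operatorname{dist}(0,\partial_1F(x))\ge1/4$.*

*Proof.* Let $\mathbb B=\mathbb B_1(x)$. Null sets can be ignored when forming the Clarke subdifferential [2, Theorem 2.5.1]. It therefore suffices to find $v\ne0$ with $\langle\nabla F,v\rangle\le-\|v\|/4$ almost everywhere on $\mathbb B$.

Call an expression inside $A_j$ or $B_j$ *active* at a point if it is positive and equals the value of that term. Almost everywhere, the gradient of a term is zero or is the gradient of an active expression. Let $e$ be the unit vector in the $t$ coordinate. We will use twice that if a block $y$ of $x$ has $\|y\|\ge2$, then the norm of that block decreases at rate at least $1/2$ along $-\hat y$ throughout $\mathbb B$.

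*Case 1: $t>T-1$.* On $\mathbb B$ we have $18<\tau_N\le20$ and $\psi_N<3$, so $B_N>6K$. The minimum in (4.3) equals $5K$, and $v=-e$ works.

Assume from now on that $t\le T-1$.

*Case 2: some block $y$ of $x$ has $\|y\|\ge40\sqrt m$.* Let $j$ be the stage using this block that contributes on $\mathbb B$. If there is none, take $v=-y$. Otherwise take $v=11\sqrt m\,u_j-y$. For $\|y'-y\|<1$ and $\chi\in\{\phi_j,\psi_j\}$, the identities (4.2) give

$$\langle\nabla\chi(y'),v\rangle\ge10\sqrt m-\chi(y').$$

If an expression containing $\chi$ is active, then $\chi(y')\le27$ and the right-hand side is positive. Furthermore,

$$\langle\hat y',v\rangle\le11\sqrt m+2-\|y\|\le-\|v\|/2.$$

Thus $W$ does not increase along $v$, and the norm term in (4.3) supplies the required decrease.

Assume from now on that both blocks of $x$ have norm below $40\sqrt m$. By (4.1), the inner maximum in each guide is at most $K$ on $\mathbb B$, and there

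$$A_j=\begin{cases}[\min\{K\tau_j,\ 3\|y^{j\bmod2}\|-9\}]_+&\text{if }\tau_j\le3,\\ [27-\phi_j]_+&\text{if }4\le\tau_j\le14,\\ [\min\{K(15-\tau_j),\ 27-\phi_j\}]_+&\text{if }\tau_j\ge14.\end{cases}\tag{4.4}$$

*Case 3: $W-50\bar t\ge5K$ somewhere in $\mathbb B$.* At that point the guides contribute at most $K$, so some barrier $B_j$ is at least $2K$. Being $K$-Lipschitz, it is positive throughout $\mathbb B$. Let $y$ be the corresponding block of $x$.

Suppose first that $\tau_j(x)>106$. Then $A_j=0$ and $\psi_j<-9$ on $\mathbb B$, and $\|y\|>3$ by (4.1). By (4.2), $\langle\nabla\psi_j,-y\rangle\ge-\psi_j-3>0$. So $W$ does not increase along $v=-y$, and this direction works.

Suppose instead that $\tau_j(x)\le106$, and take $v=u_j-e/10$. Note that $0<t<T$ throughout $\mathbb B$. Where the minimum in (4.3) equals $5K$, we have $\langle\nabla F,v\rangle\le1/2-1$. Elsewhere $W<6K$, so the second expression in $B_j$ is inactive. Two possibilities remain.

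- If the first expression is active, then $6<\tau_j<12$ and $B_j$ has derivative $-K/10$ along $v$. The guide $A_j$ does not increase, by (4.4). The only other possible term is $B_{j-1}$. Its local time lies in $(66,72)$ and its value is below $6K$, so its derivative along $v$ is zero.
- If the third expression is active, then $B_j$ has derivative at most $\frac K3(\frac1{10}-1)=-3K/10$. There are at most two other terms. Neither increases along $u_j$, so each has derivative at most $K/10$ along $v$.

In both situations $\langle\nabla F,v\rangle\le1/2+4-K/10<-1/2$. Since $\|v\|<2$, the direction $v$ works.

*Case 4: $W-50\bar t<5K$ throughout $\mathbb B$.* Then $W<6K$ on $\mathbb B$.

Suppose $K\tau_j$ is active in some $A_j$ at a point of $\mathbb B$. At that point $\tau_j\le1$ and the block has norm greater than $3$. Hence $\tau_j<3$ on $\mathbb B$, and the block $y$ of $x$ has $\|y\|>2$. By (4.4), $v=-y$ works.

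Suppose $K(\tau_j-6)$ is active in some $B_j$ at a point of $\mathbb B$. At that point $6<\tau_j<12$ and $\psi_j<21$. Hence $4<\tau_j<14$ and $\phi_j\le\psi_j<27$ on $\mathbb B$. Along $v=u_j$, the guide $A_j$ decreases at rate $1$ and $B_j$ does not increase. Thus $\langle\nabla F,v\rangle\le-1/2$.

If neither happens, the only active expression that can increase with $t$ is $\alpha(\tau_j)-\phi_j$, whose slope is at most $36$. So $\langle\nabla F,e\rangle\le10-50+36=-4$ where $t>0$, and $\langle\nabla F,e\rangle=-10$ where $t<0$. Take $v=e$. $\square$

### 4.2 Counting oracle answers: proof of Theorem 4.1

**Lemma 4.3.** *Fix $j$, the vectors $s_1,\dots,s_{j-1}$, and a point $x$. Consider the choices of $s_j,\dots,s_N$ for which $x$ hits no stage $i\ge j$. Over these choices, the oracle answer at $x$ depends only on $s_j$ and takes at most $4m$ values.*

*Proof.* If $\tau_j\ge12$, then some $i\ge j$ has $12\le\tau_i<72$, and $B_i(x)\ge6K$. Near $x$ the minimum in (4.3) equals $5K$, so the answer is independent of the signs.

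If $\tau_j<12$, then near $x$ all later stages vanish and $B_j=K[\tau_j-6]_+$. The remaining signs enter only through $\phi_j$. Choose an open cone with apex $x$ on which, near $x$, the $2m$ numbers $\pm y_l$ of the relevant block have a fixed order. There $\phi_j$ is one of the $2m$ functions $\pm\sqrt m\,y_l$. The restriction of $F$ to this part of the cone determines $F(x)$, and also $\nabla F(x)$ if it exists. Allowing for a report of nondifferentiability gives at most $4m$ answers. $\square$

*Proof of Theorem 4.1.* Let $N=\lfloor10^{-6}\Delta/(\delta\epsilon)\rfloor$. Let $m$ be the largest multiple of $8$ not exceeding $\min\{(d-1)/2,\,10^{-8}R^2\}$, and put $q=\lfloor m/(16\ln(4m))\rfloor$. For $C$ large enough, $N\ge1$, $q\ge2$ and $m\ge32\ln(2N)$.

Set $f(x)=5\epsilon\delta F(x/\delta)$, ignoring surplus coordinates. Since $N\le10^{-6}R$, its Lipschitz constant is at most $20K\epsilon\le L$. Its initial gap is at most $15000N\delta\epsilon\le\Delta$.

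To bound $M$, cut a unit segment at the $O(m^2)$ points where the order of the numbers $\pm y_l$ changes in either block. On each piece all $\phi_j$ and $\psi_j$ are affine, and at most two stages contribute. The restriction of $F$ to the piece then belongs to one fixed semialgebraic family, independent of $m$ and $N$. As in Proposition 2.3(3), it has $O(1)$ convex or concave pieces. Thus $M=O(m^2R)=O(R^5)$.

By Lemma 4.2, a successful algorithm must, after rescaling, output a point that hits stage $N$. Draw $s_1,\dots,s_N$ independently and uniformly. A fixed point can hit stage $i$ only if the signs of more than $3m/4$ coordinates of its block agree with $s_i$. By Hoeffding's inequality, this has probability at most $e^{-m/8}$.

Fix the random seed of an algorithm making $Nq$ queries, counting its output as the last one. Let $E_j$ be the event that none of the first $jq$ queries hits a stage $i\ge j$, and let $E_0$ be the sure event.

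Condition on $s_1,\dots,s_{j-1}$. By Lemma 4.3, all outcomes in $E_{j-1}$ share the same first $(j-1)q$ queries and answers. On $E_{j-1}\setminus E_j$, the first query to hit a stage $i\ge j$ is among the next $q$. Each answer preceding it has at most $4m$ possible values. That query therefore belongs to a list of at most $(4m)^q\le e^{m/16}$ points determined by $s_1,\dots,s_{j-1}$. Consequently,

$$\Pr[E_N^{\,c}]\le\sum_{j=1}^N\Pr[E_{j-1}\setminus E_j]\le N^2e^{m/16}e^{-m/8}\le\frac14.$$

Averaging over the seed, any algorithm with fewer than $Nq$ oracle calls succeeds with probability at most $1/4$ for some choice of signs. Finally, $Nq\ge c\,\frac{\Delta}{\delta\epsilon}\min\{d,R^2\}/\log R$. $\square$

We do not know whether the logarithmic factors in Theorem 3.2 are optimal, and Theorem 4.1 does not settle the range $\Delta\gg L\delta$.
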